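# Distributed Differentially Private ERM without Convexity or Smoothness: Optimal Rates for Pure and Approximate Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private empirical risk minimization when the losses are only assumed to be Lipschitz. With $n$ records and $p$ parameters, let $\tau=\sqrt{p\min\{p,\ln(1/\delta)\}}/(n\epsilon)$. We give a weighted distributed gradient perturbation method whose Goldstein stationarity error at radius $\rho$ is $\tilde O(\tau^{2/3}\rho^{-1/3})$, however unevenly the records are divided. This improves the best published bound by a factor $p^{1/6}$ and also covers $\delta=0$. We then prove a matching lower bound for every algorithm that makes polynomially many queries to the losses. The algorithm may use unlimited computation and hide all its iterates. The bound holds in every dimension above a polylogarithmic threshold, for pure and approximate privacy. It also determines the optimal gradient norm for such algorithms: $\tau^{2/3}$ when each loss is smooth, and $\tau^{1/2}$ when only their average is.

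## 1 Introduction

Organizations that hold sensitive records often want to train one model together. Differential privacy (Dwork et al. 2006) limits what that model reveals about any record, and it is usually obtained by adding noise to gradients.

Kang, Liu, and Wang (2019) observed that weighting each party by its number of records lets distributed gradient perturbation use the centralized noise level. They bounded the excess risk for smooth objectives satisfying the Polyak–Łojasiewicz condition, and named general non-convex learning, such as deep learning, as the next problem. Such objectives need not satisfy that condition or be smooth. The usual goal is then an approximately stationary point.

The price of privacy for this goal has remained unclear. Published lower bounds come from convex instances, and are polynomially smaller than the upper bounds. Gradient perturbation pays for a whole trajectory but publishes only one point, so one might hope to do better by hiding the trajectory.

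In this paper, we determine the price for all query-efficient algorithms, up to logarithmic factors (Table 1). Hiding the trajectory does not help them. Some limit on queries is necessary for this conclusion (Remark 1), and we do not determine the optimal rate without one.

**Table 1.** Stationarity error with $G=L=\Delta=1$, omitting logarithms. Earlier rows take $\delta$ inverse polynomial in $n$. Our lower bounds are for polynomially many queries.

| | Smoothness | Upper bound | Lower bound |
|---|---|---|---|
| Wang, Ye, and Xu (2017) | each loss | $\tau^{1/2}$ | – |
| Arora et al. (2023) | each loss | $\tau^{2/3}$ | $\tau$ |
| Kornowski, Liu, and Talwar (2024) | none | $p^{1/6}\tau^{2/3}\rho^{-1/3}$ | – |
| Theorems 2 and 3 | none | $\tau^{2/3}\rho^{-1/3}$ | $\tau^{2/3}\rho^{-1/3}$ |
| Corollary 1(a) | each loss | $\tau^{2/3}$ | $\tau^{2/3}$ |
| Corollary 1(b) | average only | $\tau^{1/2}$ | $\tau^{1/2}$ |

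Section 2 reviews earlier work. Section 3 gives the method and its privacy guarantee. Section 4 gives the matching bounds, and Section 5 concludes. The hard instance is constructed in the appendix.

## 2 Related Work

### 2.1 Distributed Setting

Pathak, Rane, and Raj (2010) and Jayaraman et al. (2018) obtained bounds governed by the smallest party. Kang, Liu, and Wang (2019) replaced this dependence by the total sample size. We aggregate in every round, using the weighted gradient that appears in their privacy proof. Our lower bound allows a trusted curator, so it covers any choice of weights or communication protocol.

### 2.2 Non-convex ERM

For smooth losses, Tran and Cutkosky (2022) and Arora et al. (2023) obtained the exponent $2/3$. The latter argued informally that methods based on private gradient estimates cannot improve it. Lowy, Ullman, and Wright (2024) improved it for $p<n\epsilon$ using the exponential mechanism, assuming that a near-minimizer lies in a set of bounded diameter. They asked what efficient methods can achieve. We consider the class without that diameter assumption. Menart and Nikolov (2025) proved lower bounds on the running time of private convex optimization.

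For non-smooth losses, we use Goldstein stationarity, as in Zhang et al. (2020). Zhang, Tran, and Cutkosky (2024) studied it under privacy. The closest earlier result is the ERM algorithm of Kornowski, Liu, and Talwar (2024), which reaches error $\alpha$ with $\tilde O(p^{3/4}/(\epsilon\rho^{1/2}\alpha^{3/2}))$ records.

Our upper bound combines the online-to-non-convex conversion of Cutkosky, Mehta, and Orabona (2023) with the known device of mixing in a uniform output to obtain pure privacy (see Lin et al. 2025). Most of the work is in the lower bound, which draws on:

- fingerprinting and its amplification by group privacy (Bun, Ullman, and Vadhan 2014; Steinke and Ullman 2016);
- hidden tracing information (Dwork et al. 2009) and random encodings (Shoup 1997);
- repeated subsampling along a hash tree (Döttling, Lai, and Malavolta 2019);
- embeddings of computations into continuous search (Hubáček and Yogev 2017);
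- the query complexity of fixed points (Hirsch, Papadimitriou, and Vavasis 1989; Babichenko 2016).

## 3 Weighted Gradient Perturbation for Lipschitz Losses

We identify a record with its loss. A data set is a tuple $D=(\ell_1,\dots,\ell_n)$ of $G$-Lipschitz functions on $\mathbb R^p$. The objective is $L_D=\frac1n\sum_i\ell_i$, and we assume $L_D(0)-\inf L_D\le\Delta$. Party $j\le m$ holds a part $D_j$ with $n_j$ records.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one record.

**Definition 2.** The Goldstein error $\|\nabla L_D(\theta)\|_\rho$ is the smallest norm in the closed convex hull of the gradients of $L_D$ at differentiability points within distance $\rho$ of $\theta$.

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0\le\delta\le n^{-3}$. We put

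$$\tau=\frac{\sqrt{p\min\{p,\ln(1/\delta)\}}}{n\epsilon},\qquad \alpha_*=\min\Big\{G,\Big(\frac{G^2\Delta\tau^2}{\rho}\Big)^{1/3}\Big\}.$$

We assume $\tau\le\min\{1,\Delta/(G\rho)\}$, so that $\alpha_*\ge G\tau$. Outside this range, the origin already has error at most $\min\{G,\Delta/\rho\}\le G\tau$.

### 3.1 The Method

If $\alpha_*=G$, return the origin. Otherwise set

$$K=\Big\lceil\Big(\frac{\Delta}{G\rho\tau}\Big)^{2/3}\Big\rceil,\quad M=\lceil\tau^{-2}\rceil,\quad T=KM,\quad R=\frac{\rho}{4M},\quad \rho_0=\min\Big\{\frac\rho4,\frac\Delta G\Big\}.$$

Both $K$ and $M$ are at most $2n^2$. Let $\mathcal N=\frac{\rho}{\sqrt p}\mathbb Z^p\cap[-K\rho,K\rho]^p$, and put

$$\delta'=\max\Big\{\delta,\frac{\epsilon\tau}{|\mathcal N|}\Big\},\quad \sigma^2=\frac{32G^2T\ln(1/\delta')}{n^2\epsilon^2},\quad S^2=G^2+p\sigma^2,\quad \eta=\frac{R}{S\sqrt M}.$$

**Algorithm 1.** Start at $\theta_0=0$. Divide the $T$ rounds into $K$ consecutive blocks of length $M$, and reset $u_t=0$ at the start of each block. In round $t$:

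1. The server draws $s_t$ uniformly from $[0,1]$ and $v_t$ uniformly from the ball of radius $\rho_0$. It sets $x_t=\theta_{t-1}+s_tu_t+v_t$ and $\theta_t=\theta_{t-1}+u_t$.
2. Party $j$ computes $\nabla L_{D_j}(x_t)$, which exists almost surely.
3. The trusted server forms $g_t=\sum_j\frac{n_j}{n}\nabla L_{D_j}(x_t)+\xi_t$, where $\xi_t\sim N(0,\sigma^2I_p)$.
4. It obtains $u_{t+1}$ by projecting $u_t-\eta g_t$ onto the ball of radius $R$.

Finally, round the starting point of a uniformly random block to $\mathcal N$. Return it with probability $1-\tau$, and return a uniform point of $\mathcal N$ otherwise.

### 3.2 Differential Privacy

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-DP, including when $\delta=0$.*

*Proof.* The weighted gradient equals $\nabla L_D(x_t)$ and has sensitivity $2G/n$. By the Gaussian composition and conversion bounds of Bun and Steinke (2016), the trajectory is $\varrho$-zCDP with $\varrho=\epsilon^2/(16\ln(1/\delta'))$, and hence $(\varrho+2\sqrt{\varrho\ln(1/\delta')},\delta')$-DP. In particular, it is $(\epsilon,\delta')$-DP. This settles the case $\delta'=\delta$.

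Otherwise, let $\pi,\pi'$ be the laws of the rounded point on adjacent inputs. For each $x\in\mathcal N$,

$$(1-\tau)\pi(x)+\frac{\tau}{|\mathcal N|}\le(1-\tau)e^\epsilon\pi'(x)+\frac{(1+\epsilon)\tau}{|\mathcal N|}\le e^\epsilon\Big[(1-\tau)\pi'(x)+\frac{\tau}{|\mathcal N|}\Big].$$

So the output is $(\epsilon,0)$-DP. ∎

## 4 Theoretical Analysis over Non-smooth and Smooth Conditions

### 4.1 Non-smooth

**Theorem 2.** *Algorithm 1 makes $\mathrm{poly}(n)$ gradient queries, and its output satisfies*

$$\mathbb E\|\nabla L_D(\hat\theta)\|_\rho=O\big(\alpha_*\sqrt{\ln(np)}\big).$$

*Proof.* Let $\hat L$ be the average of $L_D$ over balls of radius $\rho_0$. It is continuously differentiable, and $\hat L(0)-\inf\hat L\le2\Delta$. Averaging over $s_t,v_t,\xi_t$ gives $\mathbb E\langle g_t,u_t\rangle=\mathbb E[\hat L(\theta_t)-\hat L(\theta_{t-1})]$. These terms sum to at least $-2\Delta$.

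Within each block, the regret bound for projected online gradient descent gives

$$\sum_t\langle g_t,u_t\rangle+R\Big\|\sum_tg_t\Big\|\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2.$$

The right side has expectation at most $RS\sqrt M$. Also $\mathbb E\|\sum_t\xi_t\|\le S\sqrt M$. For a uniformly random block, therefore,

$$\mathbb E\Big\|\frac1M\sum_t\nabla L_D(x_t)\Big\|\le\frac{8\Delta}{K\rho}+\frac{2S}{\sqrt M}\le8\alpha_*+2G\tau+\frac{2G\sqrt{32Kp\ln(1/\delta')}}{n\epsilon}.$$

All these $x_t$ lie within $\rho$ of the rounded starting point. The uniform output adds at most $G\tau$ to the expected error. Finally, $G\tau\sqrt K\le\sqrt2\,\alpha_*$, and $|\mathcal N|\le(3K\sqrt p)^p$ gives $\ln(1/\delta')\le\min\{\ln(1/\delta),O(p\ln(np))\}$. ∎

A *$Q$-query algorithm* sees the data only through at most $Q$ adaptive queries $(i,\theta)$. Each returns the exact value and gradient of $\ell_i$ at $\theta$. The proof below even allows all higher derivatives. Computation is unlimited, and only the final output must be private.

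**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\mathsf L=\ln^C(10Qnp)$ and suppose $p\ge\mathsf L$. For every $(\epsilon,\delta)$-DP $Q$-query algorithm, there is a data set on which*

$$\mathbb P\big[\|\nabla L_D(\hat\theta)\|_\rho\ge\alpha_*/\mathsf L\big]\ge\tfrac12.$$

*Moreover, each loss in this data set is $(G/\rho)$-smooth, and $L_D$ is $(\alpha_*/\rho)$-smooth.*

We deduce this from a normalized statement, proved in Appendix A.

**Proposition 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $w,K\ge2$ be powers of two, let $k$ be an integer, and suppose*

$$N=wK,\quad k\ge C_0\ln(2QN),\quad 1\le\kappa\le w/k^2,\quad r=\big\lfloor\sqrt{N/\kappa}\,/k\big\rfloor,\quad P=k^{C_1}.$$

*There are random $P$-Lipschitz, $P$-smooth functions $f_1,\dots,f_r$ of at most $Pw$ variables, with $f_i(0)=0$ and $f_i\ge-K$, for which the following holds. Suppose a $Q$-query algorithm is $(\kappa,10^{-5}/r)$-DP with respect to replacing one function by zero. Then, with probability at least $1/2$, its output $x$ satisfies $\|\nabla\bar f(x)\|>1/P$, where $\bar f=\frac1r\sum_if_i$.*

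*Proof of Theorem 3.* Take $k=\lceil10C_0\ln(10Qnp)\rceil$, and let $w$ be the largest power of two not exceeding $p/P$. For large $C$, the assumptions imply $w\ge k^2$ and $n\ge\sqrt p\ge10^5$. Put

$$\kappa=\min\{w/k^2,\tfrac13\ln(1/\delta)\},\qquad g=\lfloor\kappa/\epsilon\rfloor,\qquad\varphi_*=\alpha_*/G\in[\tau,1].$$

Choose a power of two $K\in[2(\varphi_*/\tau)^2,4(\varphi_*/\tau)^2)$. Then $K\le4n^2$, so Proposition 1 applies.

The number $\varphi=gr/n$ lies between $\frac14$ and $1$ times $\sqrt{wK\kappa}/(kn\epsilon)$. Hence $\varphi_*/k^{O(1)}\le\varphi\le\varphi_*$.

Let $D$ contain $g$ copies of each function

$$\theta\mapsto\frac{G\rho}{4}\,f_i\Big(\frac{\theta}{2P^2\rho}\Big),$$

and fill the other positions with zero. Unused coordinates are ignored. These losses are $G$-Lipschitz and $(G/\rho)$-smooth, and $L_D$ is $(\varphi G/\rho)$-smooth. The initial gap is at most $\varphi G\rho K/4\le G\rho\varphi_*^3/\tau^2\le\Delta$.

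By group privacy, the algorithm is $(\kappa,ge^\kappa\delta)$-DP with respect to replacing one $f_i$ by zero. Here $ge^\kappa\delta\le g/n^2\le10^{-5}/r$. Thus $\|\nabla\bar f\|>1/P$ at the rescaled output with probability at least $1/2$.

Moving $\theta$ by $\rho$ changes this gradient by at most $1/(2P)$. On that event, $\|\nabla L_D(\hat\theta)\|_\rho\ge\varphi G/(16P^3)\ge\alpha_*/\mathsf L$. Averaging over the random functions gives a fixed data set. ∎

### 4.2 Smooth

**Corollary 1.** *Let $\tau\le1$ and $p\ge\mathrm{polylog}(n)$. Among $(\epsilon,\delta)$-DP algorithms with polynomially many queries, the optimal worst-case value of $\mathbb E\|\nabla L_D(\hat\theta)\|$ is, up to logarithmic factors:*

*(a) $\min\{G,(GL\Delta\tau^2)^{1/3}\}$, if each loss is $L$-smooth and $G^2\tau\le L\Delta$;*

*(b) $\min\{G,(G^2L\Delta\tau^2)^{1/4}\}$, if only $L_D$ is required to be $L$-smooth and $G^2\tau^2\le L\Delta$.*

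*Proof.* Write $\alpha$ for the claimed value. We have

$$\|\nabla L_D\|_\rho\le\|\nabla L_D\|\le\|\nabla L_D\|_\rho+L\rho.$$

Theorems 2 and 3 with $\rho=\alpha/L$ give (b). Theorem 3 with $\rho=G/L$ gives the lower bound in (a).

For the upper bound in (a), assume $\alpha<G$ and use the estimator of Arora et al. (2023). Take $T=\lceil L\Delta/\alpha^2\rceil$ steps of length $\alpha/L$ in direction $-g_t$. Every $q=\lceil G/\alpha\rceil$ steps, set $g_t$ to a noisy gradient. In between, update it by noisy gradient differences, which have sensitivity $2\alpha/n$.

Finish as in Algorithm 1, using a grid of mesh $\alpha/(L\sqrt p)$ that covers all possible iterates, and the corresponding $\delta'$. Dividing the zCDP budget equally between the two kinds of query gives

$$\mathbb E\|g_t-\nabla L_D(\theta_t)\|=\tilde O\big(G\tau\sqrt{\lceil T/q\rceil}+\alpha\tau\sqrt{Tq}\big)=\tilde O(\alpha).$$

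Each step lowers $L_D$ by at least $\frac\alpha L\big(\|\nabla L_D(\theta_t)\|-2\|g_t-\nabla L_D(\theta_t)\|-\frac\alpha2\big)$. Summing shows that a random iterate has expected gradient norm $\tilde O(\alpha)$. Rounding and mixing add $O(\alpha)$. ∎

**Remark 1.** The query limit cannot simply be dropped. For smooth losses with $G=L=\Delta=1$, gradient flow reaches a point of gradient norm at most $1/n$ within distance $n$ of the origin. The exponential mechanism (McSherry and Talwar 2007), applied to the gradient norm on a $1/n$-net of that ball, gives error $\tilde O(p/(n\epsilon))$ with $\delta=0$. By Corollary 1, polynomially many queries give only $\tilde\Theta((p/(n\epsilon))^{2/3})$.

## 5 Conclusion and Discussion

Weighted gradient perturbation attains the best stationarity error available to a query-efficient private algorithm, up to logarithms. This holds for arbitrary party sizes, with or without smoothness, and under pure or approximate privacy. The hard losses use large random tables, so the result leaves room for better methods on specific models. It also leaves open the optimal rate under approximate privacy for algorithms that can inspect the losses everywhere.

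## A. More Details and Proofs

We prove Proposition 1, keeping its notation and discarding that of Section 3. The word "poly" denotes a quantity bounded by an absolute power of $k$. We choose $C_0$ last, so $k$ is as large as needed.

The functions force the algorithm to estimate $K$ successive means, each of dimension $w$. Its answers are compressed along a binary tree. The root retains a sample of the answers, which certifies accuracy, and a hidden score, which violates privacy.

A continuous function must also handle mixtures of discrete answers. Combining mixtures multiplies their supports. We first construct a map that shrinks a support except at points that are hard to find.

### A.1 Shrinking a Support

We use the following theorem of Babichenko (2016), rescaled to $[-1,1]^b$.

> There are constants $\Lambda_0\ge1$ and $c_0>0$ with the following property. Suppose a randomized algorithm, given any map $g:[-1,1]^b\to[-1,1]^b$ that is $\Lambda_0$-Lipschitz in $\ell_\infty$, finds $x$ with $\|g(x)-x\|_\infty\le c_0$ with probability at least $2/3$. Then it needs $2^{\Omega(b)}$ evaluations of $g$.

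Put $J_0=(k+1)^2$.

**Lemma 1.** *For each $k<J\le J_0$, there is a random finite table, some of whose entries are called bad. For an absolute $c>0$, an algorithm reading $2^{ck}$ entries reads a bad one with probability at most $2^{-ck}$. The table defines a map $R_J$ on distributions with at most $J$ atoms in any finite ordered alphabet, such that:*

1. *$R_J$ is poly-Lipschitz in $\ell_1$, and $\operatorname{supp}R_J(\pi)\subseteq\operatorname{supp}\pi$.*
2. *On a ball of radius $1/\mathrm{poly}$ about $\pi$, the map is determined by at most $J$ entries, whose positions depend only on $\pi$.*
3. *If none of those entries is bad, $R_J(\pi)$ has at most $J-1$ atoms.*

*Proof.* Let $b=J-1$. Take a regular grid in $[-1,1]^b$ of constant mesh at most $c_0/(100\Lambda_0)$. A table $\hat g$ is the restriction to this grid of a $\Lambda_0$-Lipschitz self-map, with values rounded to the grid. Call $v$ bad if $\|\hat g(v)-v\|_\infty\le c_0/2$.

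A bad entry is recognizable and solves the fixed-point problem. Independent repetition amplifies any worst-case success probability. So for small $c$, no algorithm reading $2^{ck}$ entries succeeds with probability above $2^{-ck}$ on every table. There are finitely many tables, and the minimax theorem gives the required distribution.

Let $h_v$ be the piecewise linear hat functions of the Freudenthal triangulation of the grid. Normalize the weights $(h_v-\frac1{2J})_+$, whose sum is at least $1/2$, to obtain weights $h'_v$. Set

$$e(x)=\sum_vh'_v(x)\hat g(v)-x.$$

This map is poly-Lipschitz. Within distance $1/\mathrm{poly}$ of $x$, it uses only the $J$ vertices of a simplex containing $x$. If none is bad, then $\|e(x)\|_\infty\ge c_0/4$.

With $\hat x=x/\max\{\|x\|_\infty,\frac12\}$, define

$$R(x)=\operatorname{clip}_{[-1,1]^b}\Big(\hat x-\frac8{c_0}\min\{1,(3-4\|x\|_\infty)_+\}\,e(\hat x)\Big).$$

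This map fixes the boundary and ignores the table when $\|x\|_\infty\ge3/4$.

If $\|x\|_\infty\ge1/2$, then $R(x)$ is on the boundary, because $e$ never points outward across a face. If $\|x\|_\infty<1/2$ and the relevant entries are not bad, some coordinate moves by at least $2$ before clipping. Again $R(x)$ is on the boundary.

Transfer $R$ to the simplex on $J$ atoms by the radial homeomorphism between the two bodies, taken about their centers. This homeomorphism and its inverse are poly-Lipschitz. For $\pi$ with $J$ atoms, apply the resulting map to its ordered masses. For fewer atoms, put $R_J(\pi)=\pi$.

It remains to compare distributions $\pi,\pi'$ with different supports. Each is within $2\|\pi-\pi'\|_1$ of a distribution on fewer than $J$ of its own atoms. Hence each is moved by at most $\mathrm{poly}\cdot\|\pi-\pi'\|_1$, which gives property 1.

The table is ignored whenever some mass is at most $1/(4J)$. So a sufficiently small ball either uses no entry or has a single support. This gives property 2, and property 3 was shown above. ∎

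### A.2 Data and Symbols

Draw $\mu_l$ independently and uniformly from $[-1,1]$ for $l\le N$. Given $\mu$, draw independent signs $z_{il}$ of mean $\mu_l$ for $0\le i\le r$. Put $\bar z=\frac1r\sum_{i=1}^rz_i$. The vector $z_0$ belongs to no record. Draw a target $i^*\in[r]$ uniformly and independently.

Let $\zeta=k^{-5}$ and $\Gamma=\zeta\mathbb Z\cap[-3,3]$. Consider the complete binary tree with leaves $[N]$. A node of height $h$ has *weight* $\omega=2^h/w$. It is *low* if $\omega\le1$, and *high* otherwise. The $K$ subtrees whose roots have weight one are the *rounds*.

Each node has an alphabet. Each symbol has a *score* and a *profile*, which is a distribution on $[N]\times\Gamma$. An internal node also has a *join*, which maps a symbol from each child to one of its own symbols.

**Low nodes.** A symbol is a string $v$ over $\Gamma$, indexed by the leaves below the node. Its profile is uniform on the pairs $(l,v_l)$. Its score is $\sum_lv_l(z_{i^*l}-z_{0l})$. The join is concatenation.

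**High nodes.** A *content* consists of:

- a list of $32k^{11}$ pairs in $[N]\times\Gamma$;
- a score in $\zeta\mathbb Z\cap[-6\cdot2^h,6\cdot2^h]$;
- a nonce in $[2^w]$.

If $\mathcal C$ is the set of contents, the alphabet is $[2^w|\mathcal C|]$. Name the contents by a uniformly random injection into this alphabet, independently for each node.

A name has the score of its content, and its profile is the empirical distribution of the list. Every other symbol has the profile and score of the zero string.

To define the join of $v,v'$, sample the list independently from the average of their profiles, add their scores, and draw a uniform nonce. The join is the name of this content. These choices are fixed once, with independent randomness for each pair.

The *cost* of a symbol for record $i$ is

$$c_i(v)=\mathbb E_{(l,a)\sim\operatorname{profile}(v)}\tfrac12(a-z_{il})^2\in[0,8].$$

Call a join *faithful* if, for all $i\in[r]$, its cost differs from the average of its inputs' costs by at most $\zeta$. Low joins are faithful. By Hoeffding's inequality, a newly sampled high join is unfaithful with probability at most $2re^{-k}$.

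### A.3 Registers and Gates

Fix a nondecreasing $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $\chi\ge0$ and $\chi''$ is bounded, $\chi'=O(\sqrt\chi)$. Put $\psi(x)=\int_{-\infty}^x\chi$.

Let $\operatorname{sq}$ be a smooth radial map into the ball of radius $3$ that is the identity on the ball of radius $2$. Choose it nondecreasing in the radius, with first and second derivatives bounded independently of dimension.

A *register* is a vector $s$ with an alphabet $\Sigma$ and a *capacity* $J\in[k,J_0]$. Put $\eta=1/(12J_0)$. Fix unit vectors $(e_v)_{v\in\Sigma}$ with pairwise inner products at most $\eta^2/18$ in absolute value. Random sign vectors show that dimension $\mathrm{poly}\cdot\ln|\Sigma|$ suffices. Encode a distribution by $E(\pi)=\sum_v\pi_ve_v$.

To decode, define

$$a_v=\langle e_v,\operatorname{sq}(s)\rangle,\qquad\phi_v=(a_v-\eta)_+,\qquad b_v=(\phi_v-\phi_{(J+1)}-\eta)_+,$$

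where $\phi_{(J+1)}$ is the $(J+1)$st largest entry. The vector $b$ has at most $J$ nonzero entries. Write $|b|$ for their sum.

Call $v$ *active* if $a_v\ge\eta$. If $A$ symbols are active, then $A\eta\le3\sqrt{A+A^2\eta^2/18}$. Hence $A\le18/\eta^2$.

The *value* of the register for record $i$ is

$$V_i(s)=\max\Big\{\max_v\min\{1,\phi_v/\eta\}\,c_i(v),\ \ 8\min\{1,(3-4|b|)_+\}\Big\}\in[0,8].$$

It has two properties.

**(V1)** We have $V_i(s)\ge c_i(v)$ for all $v\in\operatorname{supp}b$. If $|b|\le1/2$, then $V_i(s)=8$.

**(V2)** If $\pi$ has at most $J$ atoms and $\|s-E(\pi)\|\le\eta/2$, then $V_i(s)\le\max_{v\in\operatorname{supp}\pi}c_i(v)$.

The first is immediate. For the second, $|a_v-\pi_v|<\eta$ for all $v$. So $\phi$ vanishes off the support, and $|b|\ge1-3J\eta\ge3/4$.

A *gate* specifies a vector $H$ of norm at most one for its output register. There are three kinds.

- **Leaf.** The input is a scalar *answer* $u$ for leaf $l$. Put $y=\operatorname{sq}(u)$, and give the answer the value $\frac12(y-z_{il})^2$. If $a\le y\le a+\zeta$ for consecutive points of $\Gamma$, then $H$ encodes mass $\chi((y-a)/\zeta)$ at $a+\zeta$ and the remaining mass at $a$. The output has capacity $k$.
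- **Merge.** The inputs are registers of capacity $k$ for two siblings. From each, form the distribution $(b+(\frac12-|b|)_+\delta_1)/\max\{|b|,\frac12\}$, where $\delta_1$ is unit mass on the first symbol. Then $H$ encodes the law of the join of independent draws from these distributions. The output has capacity $J_0$.
- **Thinning.** The input has capacity $J>k$. The output belongs to the same node and has capacity $J-1$. We set $H=\min\{1,(4|b|-1)_+\}\,E(R_J(b/|b|))$, with $H=0$ if $b=0$.

Call a merge *regular* at its input if every join in that law is faithful. Call a thinning regular if $|b|\le1/2$ or $R_J(b/|b|)$ has at most $J-1$ atoms. Leaf gates are always regular.

Let $V_i^{\rm in}$ be the input value, averaged over the two inputs for a merge. Properties (V1) and (V2) give, for every regular gate and every $i$,

$$\|s^{\rm out}-H\|\le\eta/2\quad\Longrightarrow\quad V_i^{\rm out}\le V_i^{\rm in}+4\zeta.\tag{1}$$

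Here an input with $|b|\le1/2$ causes no difficulty, because its value $8$ bounds every cost and value.

**Smoothing.** Register values, merges and thinnings are poly-Lipschitz functions of the vectors $\phi$ in $\ell_1$. Replace each $\phi_v$ by $(a_v-\eta-\xi U_v)_+$ and take expectations. The $U_v$ are independent, with a fixed smooth density supported in $[0,1]$. Denote the results by $\tilde V_i$ and $\tilde H$. Answer values and leaf gates are already smooth and stay unchanged.

Near any point, this operation is a convolution in only the active coordinates, of which there are poly many. We can therefore choose $\xi=1/\mathrm{poly}$ so that:

- the smoothed maps are $C^\infty$, with first and second derivatives bounded by poly;
- they differ from the original maps by at most $\zeta\le\eta/4$;
- near any point, a smoothed thinning either vanishes or uses $R_J$ only within one ball from Lemma 1.

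### A.4 The Functions

The variables are a clock $t\in\mathbb R$, answers $u_1,\dots,u_w$ of weight $1/w$, and registers. For each height $h$ and capacity, provide $\max\{2,w/2^h\}$ registers. The nodes of that height use them cyclically, from left to right.

An answer or register of weight $\omega$ is multiplied by $\max\{\omega,\sqrt\omega\}$ to give its actual Euclidean coordinates.

Low alphabets have logarithmic size $2^h\ln|\Gamma|$, and high alphabets have logarithmic size at most $2w+\mathrm{poly}$. There are at most $k$ heights. So the total dimension is at most $w\cdot\mathrm{poly}$.

**Schedule.** We divide an interval of clock values into *slots*, and keep a set of *live* answers and registers, initially empty. For each round, in order:

1. A *measurement* slot of length one makes the $w$ answers live.
2. A layer of $w$ leaf gates is applied.
3. For each low height above the leaves, a layer of merges is applied to this round's nodes. Layers of thinnings then reduce the capacity from $J_0$ to $k$.
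4. The same is done, from the bottom up, for each high node whose last round this is.

A layer with output weight $\omega$ has $B=\max\{1,1/\omega\}$ gates. It takes three slots, each of length $B\omega$, called *write*, *transfer* and *release*. In the transfer slot, its outputs replace its inputs in the live set. The cyclic assignment ensures that an output register is not live during its write slot.

Only the root's register of capacity $k$ is live after the last round. We finish with a *reset* slot of length $K$. The total length satisfies

$$\mathcal T\le5K+3KJ_0\log_2N\le k^4K.$$

Put $\gamma=K/(20\mathcal T)\ge k^{-4}/20$.

**Definition.** In a slot $[t_0,t_1]$, let $\lambda=\chi((t-t_0)/(t_1-t_0))$. Let $W_i^-$ and $W_i^+$ be the sum

$$\sum_{\rm live}\omega\,(\tilde V_i-\tfrac25)$$

over the live sets before and after the slot. In the reset slot, use $W_i^+=K/20$ instead.

Each register has a penalty

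$$\Pi=\Lambda\,\psi\Big(\frac8\eta\big(\|s-\nu\tilde H\|-2(1-\nu)\big)-1\Big).$$

For an output of the current layer, $\nu$ equals $\lambda$, $1$ and $1-\lambda$ in the three respective slots. Otherwise $\nu=0$, and $\tilde H$ is irrelevant. Choose $\Lambda=\mathrm{poly}$ to exceed by at least one our uniform bound on $\|\nabla_s\tilde V_i\|$. Direct differentiation gives

$$0\le\partial_\nu\Pi\le3\|\nabla_s\Pi\|.\tag{2}$$

For $t\in[0,\mathcal T]$, set

$$f_i=-\gamma t+(1-\lambda)W_i^-+\lambda W_i^++\sum_{\rm registers}\omega\Pi+\frac1w\sum_{a=1}^w\big[\psi(u_a-1)+\psi(-u_a-1)\big].$$

Extend this periodically in $t$. The pieces join smoothly because $\chi$ is flat at $0$ and $1$, and $\gamma\mathcal T=K/20$.

**Bounds.** We have $f_i(0)=0$. The live weight never exceeds $K$, so $f_i\ge-K/20-2K/5\ge-K$.

Apart from $-\gamma t$, the terms in a slot fall into poly many families. A family of weight $\omega$ has at most $2B$ terms, with disjoint variables other than $t$. Each term is $\omega$ times a function of $t/(B\omega)$ and unscaled variables, with poly-bounded first and second derivatives. For penalties, this uses the fact that $\psi'$ vanishes unless $\|s-\nu\tilde H\|\ge\eta/8$.

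Write $\varsigma=\max\{\omega,\sqrt\omega\}$. Input and output scales differ by a factor of at most two. Up to constants, passing to actual coordinates and summing a family multiplies the bounds by:

- $\sqrt B\,\omega/\varsigma=1$ for spatial gradients;
- $\omega/\varsigma^2\le1$ for spatial Hessians;
- at most $1$ for derivatives involving $t$.

Thus each $f_i$ is poly-Lipschitz and poly-smooth.

### A.5 Stationary Points Contain Accurate Answers

Let $v^*(x)$ maximize $a_v$ in the root's register of capacity $k$, with ties broken by order.

**Lemma 2.** *Suppose $\bar z_l^2$ has average at least $1/5$ in every round. Suppose also that all gates of the current layer are regular at $x$. If $\|\nabla\bar f(x)\|\le\beta:=k^{-9}$, then*

$$\frac1r\sum_ic_i(v^*(x))\le0.45+\zeta.$$

*Proof.* For each of the $B$ output registers of a layer, define its *force* as $F=\omega^{-1}\nabla_s\bar f$. In a measurement slot, use the $B=w$ answers instead. Since $\omega^2/\varsigma^2=1/B$, we have

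$$\frac1B\sum\|F\|^2\le\beta^2.\tag{3}$$

We show that $\partial_t\bar f<-\beta$ outside the reset slot, which contradicts the hypothesis. Both $\zeta$ and $\sqrt\beta$ are $o(\gamma)$ as $k$ grows.

*Write.* Each output occurs only in its own penalty. By (2) and (3), $\partial_t\bar f\le-\gamma+O(\beta)$.

*Release.* Here $\nu$ decreases, so (2) gives $\partial_t\bar f\le-\gamma$.

*Transfer.* If $\|s-\tilde H\|\ge\eta/4$, the penalty has gradient norm $8\Lambda/\eta$, and so $\|F\|\ge1$. By (3), this happens for at most a fraction $\beta^2$ of the gates.

Every other gate satisfies the hypothesis of (1). Its smoothed output value exceeds its smoothed input value by at most $6\zeta$. The penalties do not depend on $t$ in this slot. Hence $\partial_t\bar f\le-\gamma+O(\beta^2+\zeta)$.

*Measurement.* The force on the answer for leaf $l$ is

$$F=\chi(u-1)-\chi(-u-1)+\lambda\operatorname{sq}'(u)(y-\bar z_l).$$

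If $|u|\le2$, its nonzero terms have the same sign, so $|F|\ge\lambda|y-\bar z_l|$. If $|u|>2$, then $|F|\ge1$. In both cases $\lambda|y-\bar z_l|\le4|F|$.

Using $\chi'=O(\sqrt\lambda)$, we get $\chi'\cdot(y-\bar z_l)^2=O(\sqrt{|F|})$. The assumption on $\bar z$ and (3) now give

$$\partial_t\bar f=-\gamma+\frac{\chi'}w\sum_l\Big[\tfrac12(y_l-\bar z_l)^2+\tfrac12(1-\bar z_l^2)-\tfrac25\Big]\le-\gamma+O(\sqrt\beta).$$

So $x$ lies in the reset slot. There,

$$\partial_t\bar f=-\gamma+\chi'\cdot\Big(0.45-\frac1r\sum_i\tilde V_i\Big).$$

Since $\beta<\gamma$, the average root value $\frac1r\sum_iV_i$ is at most $0.45+\zeta$. By (V1), $|b|>1/2$. Thus $v^*(x)\in\operatorname{supp}b$, and (V1) gives the claim. ∎

### A.6 The Score Is Hidden

Near a query point, $f_i$ is determined by:

- the vector $z_i$;
- at most $2wJ_0$ entries of the tables from Lemma 1;
- poly many profiles and joins at high nodes, involving active symbols and first symbols.

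Scores are never read. Append to the algorithm one evaluation at its output, including the entries and joins needed to check regularity, and a request for the profile of $v^*$. A whole run then involves at most $q=Q\cdot\mathrm{poly}$ symbols and joins at high nodes.

Consider an *ideal experiment* that answers these requests from a dictionary. Each entry is a high symbol, together with a profile and a string indexed by the leaves below its node. Low symbols are their own strings.

- When a symbol outside the dictionary is mentioned, enter it with the zero string and that string's profile.
- When a new high join is requested, sample its list as in A.2. Choose a uniform symbol outside that node's dictionary. Enter it with the sampled profile and the concatenation of the input strings.
- Answer repeated requests consistently.

Let $Y\in\Gamma^N$ be the string assigned to $v^*$. The dictionary procedure uses neither the data nor the target.

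**Lemma 3.** *Fix the data and target. The real and ideal experiments can be coupled so that, except with probability $2^{-w/2}$, all answers agree and the real score of $v^*$ equals*

$$X=\langle Y,z_{i^*}-z_0\rangle.$$

*This also holds when $f_{i^*}$ is replaced by zero.*

*Proof.* Extend each naming injection to a uniform bijection by adding dummy contents. Reveal it only as needed. We maintain the following invariant: the revealed symbols are exactly the dictionary entries, their profiles agree, and each real score is the score of the associated string.

A newly mentioned symbol has a non-dummy preimage with probability at most $|\mathcal C|/(2^w|\mathcal C|-q)\le2^{1-w}$. Otherwise it matches the ideal zero entry.

For a new join, sample the same list in both experiments. Its nonce is fresh, so its content has already been revealed with probability at most $q2^{-w}$. Otherwise its name is uniform among the unrevealed symbols, as in the ideal experiment. Scores add under concatenation, so the invariant is preserved.

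The total failure probability is $O(q^22^{-w})$. This is at most $2^{-w/2}$, since $q\le2^k$ and $w\ge k^2$. ∎

### A.7 Proof of Proposition 1

Choose $C_1$ so that $P$ exceeds $1/\beta$ and all the polynomial factors in A.4. Suppose an algorithm finds $\|\nabla\bar f\|\le1/P$ with probability greater than $1/2$.

**Accuracy.** Consider the following failure events.

- Some round violates the assumption on $\bar z$ in Lemma 2. Since $\mathbb E\bar z_l^2\ge1/3$, this has probability at most $Ke^{-\Omega(w)}$.
- A bad entry of some table is read. The run reads at most $2(Q+1)wJ_0\le2^{ck}$ entries. To apply Lemma 1 to one table, sample everything else independently. The total probability is at most $J_02^{-ck}$.
- The coupling in Lemma 3 fails.
- A join requested in the ideal experiment is unfaithful. This has probability at most $2qre^{-k}$.

For large $C_0$, these probabilities sum to less than $1/4$.

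Outside these events, Lemma 2 applies to a successful output. Induction on height shows that the cost of each dictionary symbol is within $k\zeta$ of the cost of its string. Therefore

$$\frac12+\frac{\|Y\|^2}{2N}-\frac{\langle Y,\bar z\rangle}N\le0.45+(k+1)\zeta\le0.48.$$

So the event $\mathcal E=\{\langle Y,\bar z\rangle\ge N/50\}$ has probability at least $1/4$ in the ideal experiment.

**The target is present.** In the ideal experiment, $Y$ is a function of $z_1,\dots,z_r$ and independent randomness. The target is independent of all these. Laplace's rule of succession gives $\mathbb E[z_0\mid z_1,\dots,z_r]=\frac r{r+2}\bar z$. Hence

$$\mathbb E[\mathbf 1_{\mathcal E}X]=\frac2{r+2}\,\mathbb E[\mathbf 1_{\mathcal E}\langle Y,\bar z\rangle]\ge\frac N{300r}.$$

Put $x_0=N/(600r)$. Since $X\le6N$, we obtain $\mathbb P[X\ge x_0]\ge1/(3600r)$.

**The target is absent.** Replace $f_{i^*}$ by zero. In the ideal experiment, $Y$ is then independent of $(z_{i^*},z_0)$ given $\mu$ and $i^*$. Conditionally on $Y,\mu,i^*$, the variable $X$ is a sum of $N$ independent centered terms in $[-6,6]$. By Hoeffding's inequality and the choice of $r$,

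$$\mathbb P[X\ge x_0]\le e^{-x_0^2/(72N)}\le e^{-c'\kappa k^2}$$

for an absolute $c'>0$.

**Privacy.** For each fixed realization of the construction, the event that $v^*(x)$ has score at least $x_0$ depends only on the output $x$. Apply the privacy inequality to this event, average over the construction, and use Lemma 3 on both sides:

$$\frac1{3600r}-2^{-w/2}\le e^\kappa\big(e^{-c'\kappa k^2}+2^{-w/2}\big)+\frac{10^{-5}}r.$$

We have $r\le e^k$, $w\ge k^2$ and $1\le\kappa\le w/k^2$. All three exponential terms are therefore $o(1/r)$ as $k$ grows. The inequality fails for large $C_0$, which proves the proposition. ∎
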